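# One Supermartingale Is Enough: A Short Regret Analysis of CROP

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the regret guarantee of CROP, the algorithm of Jun and Zhang (2020) for structured bandits with finitely many hypotheses. Their main theorem says that CROP $(i)$ is asymptotically optimal up to a constant factor, $(ii)$ has bounded regret when the instance permits it, and $(iii)$ depends on the arm set through an effective number of arms. We give a short proof of the full theorem, for the same algorithm and parameters and with explicit constants. We bound the regret on almost every sample path in terms of one random variable, the supremum of a supermartingale, and then take a single expectation. This removes the peeling argument and all sums of failure probabilities. The only external result we use is Ville's inequality.

## 1 Introduction

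In a stochastic structured bandit, a learner knows a class $\mathcal F$ of candidate mean reward functions on an arm set $\mathcal A$, but not which member $f^*$ is the true one. At round $t$ she pulls an arm $a_t$ and sees $f^*(a_t)$ plus noise. Her goal is to control the expectation of

$$\mathrm{Reg}_n=\sum_{t=1}^n\Big(\max_{a}f^*(a)-f^*(a_t)\Big).\tag{1}$$

The best asymptotic rate is $c(f^*)\ln n$, where $c(f^*)$ is the value of a linear program [1, 6]. This value can be zero, and bounded regret then becomes a natural target [8]. For finite $\mathcal F$, Jun and Zhang [7] designed CRush Optimism with Pessimism (CROP) and proved one finite-time bound that covers both regimes.

Their proof uses seventeen lemmas and splits the regret into eight terms. Much of the difficulty comes from a confidence set whose failure probability is only polylogarithmically small in $t$, and so cannot be summed over rounds. They handle it with a refined counting lemma and a dyadic "regret peeling" argument. This leads us to ask: *can CROP be analyzed without estimating the probability of any event at an individual round?*

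We show that it can. One random variable $X$, with $\mathbb P(X\ge x)\le1/x$, controls both confidence sets of CROP at all times. Given $X$, the analysis is a deterministic count of arm pulls.

Sections 2 and 3 recall the problem and the algorithm. Section 4 states the theorem and explains the argument, and Section 5 records two consequences. Appendix A discusses related work and the sources of the ideas we use. The complete proof is in Appendix B.

## 2 Problem definition and preliminaries

We work in the setting of [7]. Let $\mathcal A=[K]$ with $K\ge2$, let $\mathcal F\subset\mathbb R^{\mathcal A}$ have finite size $N$, and let $f^*\in\mathcal F$. The reward is $r_t=f^*(a_t)+\xi_t$. The noise is $\sigma^2$-sub-Gaussian: conditionally on the past and on $a_t$, the mean of $e^{\lambda\xi_t}$ is at most $e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.

**Assumption 1** (Unique best arm). *Each $f\in\mathcal F$ is maximized at exactly one arm $a^*(f)$.*

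Write $\mu^*(f)=\max_af(a)$ and $\Delta_a(f)=\mu^*(f)-f(a)$. We drop the argument of $a^*,\mu^*,\Delta_a$ when it is $f^*$. Let $T_a(t)$ count the pulls of arm $a$ in rounds $1,\dots,t$, and let $L_t(f)=\sum_{s\le t}(f(a_s)-r_s)^2$.

**Function classes.** The *equivalent*, *competing* and *docile* classes of $f$ partition $\mathcal F$:

$$\begin{aligned}
\mathcal E(f)&=\{g: g(a^*(f))=\mu^*(f),\ a^*(g)=a^*(f)\},\\
\mathcal C(f)&=\{g: g(a^*(f))=\mu^*(f),\ a^*(g)\ne a^*(f)\},\\
\mathcal D(f)&=\{g: g(a^*(f))\ne\mu^*(f)\}.
\end{aligned}$$

For $f=f^*$ we write $\mathcal E^*,\mathcal C^*,\mathcal D^*$. Every $f\in\mathcal E^*$ has $\mathcal C(f)=\mathcal C^*$. By Assumption 1, every $g\in\mathcal C^*$ has $\mu^*(g)>\mu^*$.

**Allocations.** An allocation is a vector $w\in[0,\infty)^K$. It defines a seminorm by

$$\|h\|_w^2=\sum_aw_a\frac{h(a)^2}{2\sigma^2}.$$

We say that $w$ *separates* $f$ from $g$ if $\|f-g\|_w\ge1$. We write $w\propto w'$ if $w=cw'$ for some $c>0$, and use $\succeq$ for the coordinatewise order. CROP associates three allocations with each $f$.

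- $\gamma(f)$ minimizes $\sum_a\Delta_a(f)w_a$ among the $w$ with $w_{a^*(f)}=0$ that separate $f$ from every $g\in\mathcal C(f)$. The minimum is $c(f)$.
- $\phi(f)$ minimizes the same cost among the $w$ with $w_{a^*(f)}=0$ that separate $f$ from every $g\in\mathcal E(f)$ with $\gamma(g)\not\propto\gamma(f)$.
- $\psi(f)$ minimizes $\sum_a\max\{\Delta_a(f),\Delta_{\min}(f)\}w_a$ among the $w$ with $w\succeq\gamma(f)$ and $w\succeq\phi(f)$ that separate $f$ from every $g\notin\mathcal E(f)$ with $\mu^*(g)\ge\mu^*(f)$. Here $\Delta_{\min}(f)$ is the smallest positive gap of $f$.

If a program has several minimizers, fix any one. Put $\gamma^*=\gamma(f^*)$. For $\mathcal G\subseteq\mathcal F$, put $\phi_a(\mathcal G)=\max_{f\in\mathcal G}\phi_a(f)$ and $\psi_a(\mathcal G)=\max_{f\in\mathcal G}\psi_a(f)$.

## 3 Crush Optimism with Pessimism (CROP)

Both confidence sets of CROP have the form

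$$\mathrm{Conf}_t(\mathcal G,u)=\Big\{f\in\mathcal G:\ L_{t-1}(f)-\min_{g\in\mathcal G}L_{t-1}(g)\le4\sigma^2\ln(Nu)\Big\}.\tag{2}$$

We state the algorithm with the parameters of [7, Theorem 1], which are $(\alpha,\mathring\alpha,z,\mathring z)=(2,3,N,N)$ in the notation there. Ties are broken arbitrarily.

**Algorithm 1** (CROP [7]). In each round $t=1,2,\dots$:

1. Let $\mathcal F_t=\mathrm{Conf}_t(\mathcal F,t^2)$.
2. (`Exploit`) If all members of $\mathcal F_t$ have the same best arm, pull it and end the round.
3. Among the pairs $(a^*(f),\mu^*(f))$ with $f\in\mathcal F_t$, let $(\tilde a_t,\tilde\mu_t)$ have the largest mean. Let $(\bar a_t,\bar\mu_t)$ have the smallest mean subject to $\bar a_t\ne\tilde a_t$. The members of $\mathcal F_t$ with these pairs form the *optimistic set* $\tilde{\mathcal F}_t$ and the *pessimistic set* $\bar{\mathcal F}_t$, respectively.
4. Let $\bar f_t$ minimize $L_{t-1}$ over $\bar{\mathcal F}_t$. Let $\mathring{\mathcal F}_t=\mathrm{Conf}_t(\bar{\mathcal F}_t,(\log_2t)^3)$, with $\mathring{\mathcal F}_1=\bar{\mathcal F}_1$.
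5. Choose $\pi_t$ by the first case that applies.
   - (`Conflict`) If $\gamma(f)\not\propto\gamma(g)$ for some $f,g\in\mathring{\mathcal F}_t$, set $\pi_t=\phi(\bar f_t)$.
   - (`Feasible`) If $\gamma(\bar f_t)$ separates $\bar f_t$ from every member of $\tilde{\mathcal F}_t$, set $\pi_t=\gamma(\bar f_t)$.
   - (`Fallback`) Set $\pi_t=\psi(\bar f_t)$.
6. Pull $a_t\in\arg\min_aT_a(t-1)/\pi_{t,a}$, where $x/0=\infty$ for all $x\ge0$.

We call a round *exploring* if it does not end at line 2.

## 4 Analysis

The effective number of arms is $K_\psi=|\{a:\psi_a(\mathcal F)>0\}|$. Let $\Delta_{\max}=\max_a\Delta_a$ and $\Lambda_{\min}=\min_{f\in\mathcal D^*}|f(a^*)-\mu^*|/\sigma$, with $\min\emptyset=\infty$. Define

$$P_1=\sum_a\Delta_a\gamma^*_a,\qquad P_2=\sum_a\Delta_a\phi_a(\mathcal E^*),\qquad P_3=\sum_a\Delta_a\psi_a(\mathcal F),$$

$$Q_1=\Lambda_{\min}^{-2}+K_\psi\Big(1+\max_a\psi_a(\mathcal F)\Big).$$

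We read $P_3\ln Q_1$ as zero if $P_3=0$.

**Theorem 1** (Jun and Zhang [7], with explicit constants). *There is a numerical constant $c_1$ such that, for every $f^*\in\mathcal F$ and every $n\ge2$, CROP satisfies*

$$\mathbb E\,\mathrm{Reg}_n\le c_1\Big(P_1\ln n+P_2\ln\ln n+P_3(\ln N+\ln Q_1)+K_\psi\Delta_{\max}\Big).\tag{3}$$

*More precisely,*

$$\mathbb E\,\mathrm{Reg}_n\le8P_1\ln n+48P_2\ln\log_2n+64P_3(\ln N+\ln Q_1+5)+(K_\psi+2)\Delta_{\max}.\tag{4}$$

*If $\gamma^*=0$, then $P_1=P_2=0$, so the expected regret is bounded in $n$.*

**Idea of the proof.** Appendix B constructs $X$ so that $\mathrm{Conf}_t(\mathcal G,u)$ retains $f^*$ once $u\ge X$, and has squared radius $O(\ln(NXu))$ for all $u$. Line 6 turns a bound on the radius into a bound on the count of the arm being pulled. As a result, even when the confidence sets miss $f^*$, exploration up to time $t$ costs only about $P_3\ln(NXt)$.

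After an explicit random time $\tau$, no docile hypothesis is left and both confidence sets contain $f^*$ in every exploring round. From then on CROP either tracks $\gamma^*$, at cost about $P_1\ln n$, or resolves a conflict inside $\mathcal E^*$, at cost about $P_2\ln\ln n$.

The slowly growing threshold of $\mathring{\mathcal F}_t$ makes $\tau$ at least $2^{X^{1/3}}$, so $\tau$ may have infinite mean. However, the regret depends only on $\ln\tau$, and $\mathbb EX^{1/3}\le3/2$. This one moment bound replaces regret peeling.

## 5 Discussion

**A pathwise guarantee.** Before taking expectations, the proof gives inequality (11), which holds almost surely for all $n\ge2$ at once. In particular, $\limsup_n\mathrm{Reg}_n/\ln n\le8\,c(f^*)$ almost surely.

**The refined confidence level.** The exponent $3$ in line 4 can be replaced by any $\mathring\alpha>1$. In the proof, $X^{1/3}$ becomes $X^{1/\mathring\alpha}$, whose mean is at most $\mathring\alpha/(\mathring\alpha-1)$, and the constant $48$ becomes $16\mathring\alpha$. Thus (3) holds with $c_1$ depending only on $\mathring\alpha$. The peeling in [7] leads to the series $\sum_kk^{1-\mathring\alpha}$, which needs $\mathring\alpha>2$.

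# Appendix

## A Related work

**Instance-dependent regret bounds.** The asymptotic theory goes back to Agrawal, Teneketzis and Anantharam [1] and Graves and Lai [6]. Asymptotically optimal algorithms have since been given for structured bandits [3, 4] and for general interactive decision making [5, 13]. These works attain the exact leading constant with other algorithms. The only earlier proof of Theorem 1 that we know is the original one [7].

**What we take from earlier analyses.** The deterministic facts about CROP are due to Jun and Zhang [7], and we reprove them here. They are Lemma 3, the use of the triangle inequality in Step 1, and the description in Step 3 of rounds without docile hypotheses. Step 2 is a pathwise form of an idea of Lattimore and Munos [8], also used in [7]: logarithmic exploration forces linearly many pulls of the best arm. The supermartingale for a single hypothesis is the standard one for least squares. It underlies [11, Lemma 3] and the concentration bounds of [7]. Averaging such supermartingales is the method of mixtures [10].

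**Pathwise arguments.** Bounding regret through a random worst-case deviation and then integrating is a known device, used for example in the analysis of MOSS in [9, Chapter 9]. Agrawal and Ramdas [2] prove pathwise regret bounds for betting on events where a mixture supermartingale stays bounded. Our contribution is to control both confidence levels of CROP by one such variable, and to absorb all of their failures into the logarithm of one random time.

## B Upper bound proof

Throughout, $\|\cdot\|_t$ denotes $\|\cdot\|_w$ for the vector of pull counts $w=(T_a(t-1))_{a\in\mathcal A}$.

### B.1 Concentration inequalities

Ville's inequality [12] states that a nonnegative supermartingale $(M_t)_{t\ge1}$ with $M_1=1$ satisfies $\mathbb P(\sup_tM_t\ge x)\le1/x$ for all $x>0$.

**Lemma 2.** *There is a random variable $X\ge1$ with*

$$\mathbb E\ln X\le1,\qquad\mathbb EX^{1/3}\le\tfrac32,\qquad\mathbb E\sqrt X\le2,\tag{5}$$

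*such that the following hold on the almost sure event $\{X<\infty\}$, simultaneously for all $t\ge1$, all $u\ge1$ and all $\mathcal G\subseteq\mathcal F$ containing $f^*$.*

*(i) If $u\ge X$, then $f^*\in\mathrm{Conf}_t(\mathcal G,u)$.*

*(ii) Every $f\in\mathrm{Conf}_t(\mathcal G,u)$ satisfies $\|f-f^*\|_t^2\le4\ln(N^2Xu)$.*

*Proof.* Let $d_s(f)=f(a_s)-f^*(a_s)$ and define

$$M_t(f)=\exp\sum_{s<t}\Big(\frac{d_s(f)\,\xi_s}{2\sigma^2}-\frac{d_s(f)^2}{8\sigma^2}\Big),\qquad X=\sup_{t\ge1}\frac1N\sum_{f\in\mathcal F}M_t(f).$$

The sub-Gaussian condition with $\lambda=d_s(f)/(2\sigma^2)$ shows that each $M_t(f)$ is a nonnegative supermartingale starting at $1$. So is their average. Hence $X\ge1$ and $\mathbb P(X\ge x)\le1/x$. Integrating this tail gives $\mathbb E\ln X\le1$ and $\mathbb EX^p\le1/(1-p)$ for $0<p<1$, which proves (5).

We have $L_{t-1}(f)-L_{t-1}(f^*)=\sum_{s<t}(d_s(f)^2-2d_s(f)\xi_s)$. Therefore the inequality $M_t(f)\le NX$ can be rewritten as

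$$\|f-f^*\|_t^2\le\frac{L_{t-1}(f)-L_{t-1}(f^*)}{\sigma^2}+4\ln(NX).\tag{6}$$

The left side is nonnegative, so $L_{t-1}(f^*)-L_{t-1}(f)\le4\sigma^2\ln(NX)$ for every $f$. This gives (i). For (ii), since $f^*\in\mathcal G$, definition (2) bounds the fraction in (6) by $4\ln(Nu)$. ∎

### B.2 A lemma on the execution of CROP

**Lemma 3.** *Let $t$ be an exploring round.*

*(i) $\pi_t$ separates $\bar f_t$ from some $g\in\mathcal F_t$. In the `Conflict` case we can take $g\in\mathring{\mathcal F}_t$.*

*(ii) If $w\propto\pi_t$ separates two hypotheses $f$ and $g$, then $w_{a_t}>0$ and $T_{a_t}(t-1)\le w_{a_t}\|f-g\|_t^2$.*

*Proof.* (i) In the `Conflict` case, some $g\in\mathring{\mathcal F}_t\subseteq\mathcal E(\bar f_t)$ has $\gamma(g)\not\propto\gamma(\bar f_t)$, because $\propto$ is an equivalence relation. The definition of $\phi$ applies to this $g$. In the other cases take any $g\in\tilde{\mathcal F}_t$. For `Feasible`, separation is the entry condition. For `Fallback`, it follows from the definition of $\psi$, since $\tilde a_t\ne\bar a_t$ and $\tilde\mu_t\ge\bar\mu_t$.

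(ii) Since $w\ne0$, the ratio $\rho=\min_aT_a(t-1)/w_a$ is finite. By line 6 it is attained at $a_t$, so $w_{a_t}>0$. Every arm has $T_a(t-1)\ge\rho w_a$, and thus $\|f-g\|_t^2\ge\rho\|f-g\|_w^2\ge\rho$. ∎

### B.3 Main proof

*Proof of Theorem 1.* If $\gamma^*=0$, then $\mathcal C^*=\emptyset$, so $\gamma(f)=0$ for all $f\in\mathcal E^*$. The program for $\phi(f)$ then has no separation constraints, so $\phi(f)=0$ for these $f$. Hence $P_1=P_2=0$, which is the last claim.

If all hypotheses share their best arm, the regret is zero. The bounds then hold because $P_1=P_2=0$ and $Q_1\ge1$ whenever $P_3>0$. Otherwise $N\ge2$ and round 1 is exploring. Lemma 3(i) gives $\psi(\bar f_1)\succeq\pi_1\ne0$, so $Q_1\ge K_\psi\ge1$.

Fix a sample path with $X<\infty$, and put $R_t=4\ln(N^2Xt^2)$ for real $t\ge1$. This is increasing in $t$ and larger than $1$. By Lemma 2(ii),

$$\|f-f^*\|_t^2\le R_t\qquad\text{for every round $t$ and every } f\in\mathcal F_t.\tag{7}$$

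**Step 1: A bound for all rounds.** An `Exploit` round $t$ can pull a suboptimal arm only if $f^*\notin\mathcal F_t$. By Lemma 2(i) this requires $t^2<X$, so there are at most $\sqrt X$ such rounds.

By (7) and the triangle inequality, $\|f-g\|_t^2\le4R_t$ for all $f,g\in\mathcal F_t$. In an exploring round, apply Lemma 3 with $w=\pi_t$ and use $\psi(\bar f_t)\succeq\pi_t$. The pulled arm $a=a_t$ then satisfies

$$\psi_a(\mathcal F)>0\qquad\text{and}\qquad T_a(t-1)\le4\psi_a(\mathcal F)R_t.\tag{8}$$

Each pull increases $T_a$ by one, so arm $a$ is pulled at most $b+1$ times in rounds with $T_a(t-1)\le b$. It follows that at most $K_\psi(1+4R_t\max_a\psi_a(\mathcal F))$ of the first $t$ rounds are exploring.

**Step 2: Docile hypotheses disappear.** Suppose that round $t$ is exploring and $\mathcal F_t$ contains some $f\in\mathcal D^*$. Keeping only arm $a^*$ in (7) gives $T_{a^*}(t-1)\le2\Lambda_{\min}^{-2}R_t$. Each of the first $t$ rounds exploits $a^*$, exploits a suboptimal arm, or explores. Therefore

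$$t\le2\Lambda_{\min}^{-2}R_t+\sqrt X+K_\psi\Big(1+4R_t\max_a\psi_a(\mathcal F)\Big)\le\sqrt X+4Q_1R_t.$$

Since $\ln y\le y/2$, we have $R_t\le16\ln\sqrt{NXt}\le8\sqrt{NXt}$. Thus $t\le33Q_1\sqrt{NXt}$, that is, $t\le(33Q_1)^2NX$.

**Step 3: Late rounds.** Define

$$\tau=(33Q_1)^2NX\cdot2^{X^{1/3}}.$$

Let $t>\tau$ be an exploring round, and write $a=a_t$. Both $t^2$ and $(\log_2t)^3$ exceed $X$. By Lemma 2(i) and Step 2,

$$f^*\in\mathcal F_t\subseteq\mathcal E^*\cup\mathcal C^*.$$

The set $\mathcal F_t$ meets $\mathcal C^*$, since the round is exploring. Members of $\mathcal C^*$ have best mean above $\mu^*$, so $\tilde{\mathcal F}_t\subseteq\mathcal C^*$ and $\tilde a_t\ne a^*$. The pessimistic pair is therefore $(a^*,\mu^*)$, and $f^*\in\bar{\mathcal F}_t\subseteq\mathcal E^*$. We may now apply Lemma 2 with $\mathcal G=\bar{\mathcal F}_t$, which gives

$$f^*\in\mathring{\mathcal F}_t,\qquad\|f-f^*\|_t^2\le R_1+12\ln\log_2t\quad\text{for all }f\in\mathring{\mathcal F}_t.$$

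Note that $\bar f_t\in\mathring{\mathcal F}_t$ as well. There are two cases.

- *The round enters `Conflict`.* Then $\pi_t=\phi(\bar f_t)$ separates two members of $\mathring{\mathcal F}_t$, by Lemma 3(i). Lemma 3(ii) and the triangle inequality give
$$T_a(t-1)\le\phi_a(\mathcal E^*)\,(4R_1+48\ln\log_2t).\tag{9}$$

- *It does not.* Then $\gamma(\bar f_t)\propto\gamma^*$, because $\bar f_t,f^*\in\mathring{\mathcal F}_t$. The `Feasible` test passes, because $\tilde{\mathcal F}_t\subseteq\mathcal C^*=\mathcal C(\bar f_t)$. Hence $\pi_t\propto\gamma^*$. Since $\gamma^*$ separates $f^*$ from any $g\in\tilde{\mathcal F}_t$, Lemma 3(ii) and (7) give
$$T_a(t-1)\le\gamma^*_aR_t=\gamma^*_a\,(R_1+8\ln t).\tag{10}$$

**Step 4: Summing up.** Let $n\ge2$. Use (8) for $t\le\tau$, and (9) or (10) for $t>\tau$. Both $\gamma^*_a$ and $\phi_a(\mathcal E^*)$ are at most $\psi_a(\mathcal F)$, and $R_1\le R_\tau$. So every exploring round $t\le n$ that pulls arm $a$ has

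$$T_a(t-1)\le b_a:=8\gamma^*_a\ln n+48\phi_a(\mathcal E^*)\ln\log_2n+4\psi_a(\mathcal F)R_\tau.$$

There are at most $b_a+1$ such rounds, and there are none unless $\psi_a(\mathcal F)>0$. Multiplying by $\Delta_a$, summing over arms and adding the `Exploit` rounds yields

$$\mathrm{Reg}_n\le8P_1\ln n+48P_2\ln\log_2n+4P_3R_\tau+(K_\psi+\sqrt X)\Delta_{\max}.\tag{11}$$

By the definition of $\tau$,

$$R_\tau=16\ln(33NQ_1)+12\ln X+(8\ln2)X^{1/3}.$$

So (5) gives $\mathbb ER_\tau\le16(\ln N+\ln Q_1+5)$. Taking expectations in (11) proves (4).

Finally, $\ln\ln n\ge\ln\log_2n-0.37$ and $P_2\le P_3$, so

$$P_2\ln\ln n+P_3\ln N\ge P_2\ln\log_2n+P_3(\ln N-0.37).$$

For $N\ge2$ we have $1200(\ln N-0.37)\ge64(\ln N+5)$. Since $Q_1\ge K_\psi\ge1$, bound (4) implies (3) with $c_1=1200$. ∎
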